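\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\om}{\omega}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf A short proof of the convergence rates for anisotropic functional deconvolution with irregular design and long-memory errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates stated by Benhaddou (2019) for wavelet thresholding in bivariate functional deconvolution, where the design densities vanish at a point and the errors are sub-Gaussian with long memory. Once the coefficients are grouped by scale and by distance from the zeros of the densities, one application of H\"older's inequality covers all four regimes. Fourth moments and the Hanson--Wright inequality are not needed. The printed theorem is false as it stands. It omits a discretization error and, on some boundaries between regimes, a logarithmic factor, and its quadrature weights must be changed. We prove it with these corrections and show that each is needed.

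\medskip\noindent
{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction.}

Let $f$ be an unknown function on $[0,1]^2$, periodic in each variable. For $i\le N$ and $l\le M$ we observe
\begin{equation}\label{model}
Y_{il}=\big(Q_{x_l}f(\cdot,x_l)\big)(t_i)+\sigma\varepsilon_{il},
\qquad (Q_xw)(t)=\int_0^1g(t-s,x)w(s)\,ds .
\end{equation}
The kernel $g$ is known. The design points are quantiles of known densities: $\int_0^{t_i}h_1=i/N$ and $\int_0^{x_l}h_2=l/M$. Write $\|X\|_{\psi_2}=\sup_{k\ge1}k^{-1/2}(\EE|X|^k)^{1/k}$.

\medskip\noindent
{\bf Assumption A.0.} The errors of profile $l$ form the vector $A_l\zeta^l$, where $A_l$ is a deterministic matrix. The entries of $\zeta^1,\dots,\zeta^M$ are independent and centered, with variance one and $\psi_2$-norm at most $K$.

\medskip\noindent
{\bf Assumption A.1.} For some $0<\alpha\le1$ and $c_1,c_2>0$, all eigenvalues of the matrices $\Sigma_l=A_lA_l^T$ lie in $[c_1N^{1-\alpha},c_2N^{1-\alpha}]$. We put $n=MN^\alpha$.

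\medskip
Wavelet--vaguelette thresholding goes back to Donoho (1995), and functional deconvolution to Pensky and Sapatinas (2009). Benhaddou, Pensky and Picard (2013) treated bivariate $f$ of mixed smoothness. Vanishing design densities were studied in one dimension by Pensky (2013) and Antoniadis, Pensky and Sapatinas (2014). Benhaddou (2019), cited below as [B], combined these settings in model \eqref{model}. Its main result, Theorem 2, bounds the risk of an adaptive hard-thresholding estimator in four regimes, and its Theorem 1 is the companion lower bound. The proof of the upper bound uses second and fourth moments, the Hanson--Wright inequality, three successive decompositions of the risk and a separate computation in each regime. We know of no other proof.

Our aim is a simpler argument. The Cauchy--Schwarz inequality bounds the noise in a coefficient (Lemma \ref{noise}). A pointwise inequality then reduces the risk to the ideal risk of Donoho and Johnstone (1994). H\"older's inequality bounds the ideal risk in all regimes at once (Lemma \ref{ideal}). The idea behind this step is to index groups of coefficients by four integers, one for each rate. The same indexing gives the lower bound.

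Theorem 2 of [B] cannot be proved literally, and we make three corrections.
\begin{itemize}
\item[(a)] In [B], sums over the design are treated as integrals, so the discretization bias is taken to be zero. No estimator can avoid this error (Remark \ref{r:gap}). We keep it as an additive term and bound it in Lemma \ref{disc}, which has no counterpart in [B].
\item[(b)] The quadrature weights of [B] can give an inconsistent estimator even for $f=0$ (Remark \ref{r:weights}). We interpolate the data before thresholding, as do Hall and Turlach (1997) and Kovac and Silverman (2000).
\item[(c)] On some boundaries between regimes the printed power of $\ln n$ is too small. We obtain the exact power for the thresholding estimator (Remark \ref{r:log}).
\end{itemize}
Subject to these corrections, we cover the whole parameter range of [B].

Section 2 constructs the estimator, Section 3 states the results and compares them with [B], and Section 4 proves them.

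\section{Estimation Algorithm.}

We identify $[0,1]$ with the circle. Constants $c,C>0$, and those implied by $\asymp$, do not depend on $M,N,f,\sigma$ or the radius $A$ of the Besov ball below. Throughout, $M$ and $N$ are large enough, given the other parameters.

Let $\psi_{jk}$ and $\eta_{jk}$, $j\ge0$, $0\le k<2^j$, be periodized compactly supported orthonormal wavelets. We take them of class $C^{s_o}$ with $s_o$ vanishing moments, where $s_o\ge\nu+1$ is an integer and $\nu$ is defined in A.2. The constant function counts as one more member of level $0$; other fixed lowest levels would change only constants. For $\om=(j_1,k_1;j_2,k_2)$ put $\psi_\om(t,x)=\psi_{j_1k_1}(t)\eta_{j_2k_2}(x)$ and $\theta_\om=\langle f,\psi_\om\rangle$. The vaguelettes are $U_{jk}(\cdot,x)=(Q_x^*)^{-1}\psi_{jk}$. The next two assumptions restate what we use from those of [B].

\medskip\noindent
{\bf Assumption A.2.} For an integer $\nu\ge1$, the following hold uniformly in $x$.
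\begin{itemize}
\item[(i)] The Fourier coefficients of $g(\cdot,x)$ satisfy $|\hat g(k,x)|\asymp(1+|k|)^{-\nu}$.
\item[(ii)] $U_{jk}(\cdot,x)$ is supported within distance $C2^{-j}$ of $2^{-j}k$.
\item[(iii)] $\partial_t^\nu g(\cdot,x)$ is a function bounded by $C$ plus finitely many point masses.
\end{itemize}
Part (iii) is used only for the lower bound.

\medskip\noindent
{\bf Assumption A.3.} For $i=1,2$ one has $h_i(y)\asymp|y-z_i|^{\beta_i}$, where $z_i\in(0,1)$ and $0<\beta_i<1$.

\medskip
Since $z_i$ is interior, $|y-z_i|$ is comparable to the distance on the circle. Integration gives, for every arc $I$ and every $y\in I$,
\begin{equation}\label{arc}
\int_Ih_i^{\pm1}\asymp|I|\,\big(|I|+|y-z_i|\big)^{\pm\beta_i}.
\end{equation}
Each cell $I_i=[t_{i-1},t_i]$ has $h_1$-mass $1/N$. Taking $y$ to be a common endpoint in \eqref{arc} shows that adjacent cells have comparable lengths. Also $|I_i|\le C\delta_1$, where $\delta_1=N^{-1/(1+\beta_1)}$, and a cell containing $z_1$ has length $\asymp\delta_1$. The same holds in $x$ with $\delta_2=M^{-1/(1+\beta_2)}$.

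Given values $y_i$ at the points $t_i$, extended periodically, let $\Pi_i$ be the polynomial of degree less than $s_o$ that interpolates them at $t_i,\dots,t_{i+s_o-1}$. Fix a smooth function $\Theta$ equal to $0$ near $0$ and to $1$ near $1$, and set
\[
P_1y=\Pi_{i-1}+\Theta\big((t-t_{i-1})/|I_i|\big)(\Pi_i-\Pi_{i-1})\quad\text{on }I_i .
\]
Then $P_1y=\sum_iy_i\phi_i$, where $\phi_i$ is smooth and supported on $s_o+1$ consecutive cells around $t_i$. These cells have comparable lengths, so $|\phi_i^{(a)}|\le C|I_i|^{-a}$ for $0\le a\le s_o$. In particular,
\begin{equation}\label{card}
\sum_i|\phi_i|\le C,\qquad\int|\phi_i|h_1\le C/N .
\end{equation}
Define $P_2y=\sum_ly_l\varphi_l$ in the same way. Both operators act on functions through their values at the design points.

We interpolate each profile, deconvolve it, and interpolate across profiles:
\[
\tilde f(t,x)=\sum_{i,l}Y_{il}\,(Q_{x_l}^{-1}\phi_i)(t)\,\varphi_l(x).
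\]
The wavelet coefficients of $\tilde f$ are
\begin{equation}\label{coef}
\tilde\theta_\om=\sum_{i,l}W_{il}Y_{il},\qquad
W_{il}=\langle\phi_i,U_{j_1k_1}(\cdot,x_l)\rangle\,\langle\varphi_l,\eta_{j_2k_2}\rangle .
\end{equation}
Put $Z_\om=\tilde\theta_\om-\EE\tilde\theta_\om$ and
\[
v_\om=2^{(2\nu+\beta_1)j_1+\beta_2j_2}\prod_{i=1}^2\big(1+|k_i-2^{j_i}z_i|\big)^{-\beta_i}.
\]

\begin{lemma}\label{noise}
Under A.0--A.3, one has $\EE\exp\{cnZ_\om^2/(\sigma^2v_\om)\}\le e$ for every $\om$.
\end{lemma}

Write $\chi_0=\sigma^2/(A^2n)$, $L=\ln n$ and $\chi=\chi_0L$. The estimator is
\begin{equation}\label{est}
\hat f=\sum_{\om:\ j_1<J_1,\ j_2<J_2}\tilde\theta_\om\,\II(|\tilde\theta_\om|>\lambda_\om)\,\psi_\om,
\qquad\lambda_\om^2=\gamma^2\frac{\sigma^2v_\om L}{n},
\qquad2^{(2\nu+1)J_1}\asymp2^{J_2}\asymp\chi_0^{-1}.
\end{equation}
These are the levels and thresholds of [B], except that $1+|k_i-2^{j_i}z_i|$ replaces $|k_i-2^{j_i}z_i|$, which may vanish. The sub-Gaussian threshold of [B] corresponds to $\gamma^2=\mu^2+1/L$ and needs no separate treatment.

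\section{Convergence rates and asymptotic optimality.}

Let $1\le p,q\le\infty$, $s_i^*=s_i+1/2-1/p$ and $s_i'=\min\{s_i,s_i^*\}$.

\medskip\noindent
{\bf Assumption A.4.} One has $\min\{s_1,s_2\}\ge\max\{1/p,1/2\}$, and $f$ lies in the ball $B=B^{s_1,s_2}_{p,q}(A)$. This means that the numbers
\[
\rho_j=A^{-1}2^{j_1s_1^*+j_2s_2^*}\big\|(\theta_\om)_{k_1,k_2}\big\|_{\ell^p},\qquad j=(j_1,j_2),
\]
satisfy $\|(\rho_j)\|_{\ell^q}\le1$.

\medskip
The profiles in \eqref{model} are defined for all $f\in B$ only if $s_2>1/p$ or $q=1$. We assume this in Lemma \ref{disc} and in \eqref{upper2}.

Put $s_3=s_1^*$, $s_4=s_2^*$ and
\[
(\kappa_1,\kappa_2,\kappa_3,\kappa_4)=(2\nu+1,\ 1,\ 2\nu+\beta_1,\ \beta_2),\qquad
d_i=\frac{2s_i}{2s_i+\kappa_i},\qquad d=\min_{i\le4}d_i .
\]
Call $i$ \emph{critical} if $d_i=d$, and let $m$ be the number of critical indices. We suppose $m\le3$, which holds in every case of [B] (Remark \ref{r:cases}). Set
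\[
r=2(1-d),\qquad\xi=(m-1)(1-r/q)_+ .
\]
Thus $\xi=0$ except on the boundaries between regimes. Let $R_{MN}(B)=\inf_T\sup_{f\in B}\EE\|T-f\|_2^2$, where $T$ ranges over all estimators.

\begin{theorem}\label{lower}
Under A.0--A.4 with Gaussian errors,
\[
R_{MN}(B)\ge cA^2\Big(\chi_0^dL^\xi+M^{-2s_2^*/(1+\beta_2)}\Big).
\]
\end{theorem}

\begin{lemma}\label{ideal}
Under A.4, $\ \sum_\om\min\{\theta_\om^2,A^2\chi v_\om\}\le CA^2\chi^dL^\xi$.
\end{lemma}

The discretization error is $\Delta(f)=\|\EE\tilde f-f\|_2^2=\sum_\om(\EE\tilde\theta_\om-\theta_\om)^2$.

\begin{lemma}\label{disc}
Under A.2--A.4, if $s_o>\max\{s_1+\nu,s_2\}$, then $\Delta(f)\le CA^2D_{MN}$, where
\[
D_{MN}=N^{-2s_1'/(1+\beta_1)}+M^{-2s_2'/(1+\beta_2)} .
\]
\end{lemma}

\begin{theorem}\label{upper}
Under A.0--A.4, if $\gamma$ is a large enough constant, then estimator \eqref{est} satisfies
\begin{equation}\label{upper1}
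\EE\|\hat f-f\|_2^2\le CA^2\Big[\frac{\sigma^2\ln n}{A^2MN^\alpha}\Big]^d(\ln n)^\xi+C\Delta(f).
\end{equation}
In particular, if $s_o>\max\{s_1+\nu,s_2\}$ and $D_{MN}\le C\chi^dL^\xi$, then
\begin{equation}\label{upper2}
R_{MN}(B)\le\sup_{f\in B}\EE\|\hat f-f\|_2^2\le CA^2\Big[\frac{\sigma^2\ln n}{A^2MN^\alpha}\Big]^d(\ln n)^\xi .
\end{equation}
\end{theorem}

\begin{remark}\label{r:cases}\rm
In our notation, the four cases of Theorem 2 of [B] are
\[
d_2<\min\{d_1,d_3,d_4\};\qquad d_1\le\min\{d_2,d_3\},\ d_1<d_4;
\]
\[
d_3<\min\{d_1,d_2,d_4\};\qquad d_4\le\min\{d_2,d_3\},\ d_4<d_1 .
\]
Only the first two occur when $p\ge2$. In each case $m\le3$ and the printed exponent is $d$. For $m=1$, \eqref{upper2} is exactly the printed bound. For $m=2$ we have $\xi\le1$, so \eqref{upper2} implies the printed bound wherever that includes its extra factor $\ln n$. Theorem \ref{lower} contains Theorem 1 of [B], whose last two exponents lack a factor $2$ through a misprint (compare (39) there).
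\end{remark}

\begin{remark}\rm
The proof of \eqref{upper1} uses nothing about $\tilde\theta_\om$ except Lemma \ref{noise}. Suppose that sums over the design are replaced by integrals, as in the computations of [B], so that one observes $dY=Qf\,dt\,dx+\sigma(nh_1h_2)^{-1/2}dW$ with $W$ a Brownian sheet. Then $\int U_{j_1k_1}\eta_{j_2k_2}\,dY$ is unbiased and Gaussian, with variance at most $C\sigma^2v_\om/n$ by \eqref{arc} and \eqref{sup}. In that model \eqref{upper1} holds with $\Delta=0$ and with no relation between $M$ and $N$.
\end{remark}

\begin{remark}\label{r:gap}\rm
In model \eqref{model} some such relation is necessary. If $N=2^M$, the bound printed in [B] is exponentially small in $M$, which contradicts Theorem \ref{lower}. For $p\le2$, that theorem shows that the term in $M$ of $D_{MN}$ is unavoidable. We do not claim that $D_{MN}$ is optimal otherwise. Cai and Yuan (2011) found a similar term for curves sampled on a common grid. The condition on $D_{MN}$ in Theorem \ref{upper} holds, for example, if $M\asymp N$ and $s_1',s_2'\ge2$.
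\end{remark}

\begin{remark}\label{r:weights}\rm
In place of $W_{il}$, [B] uses $U_{j_1k_1}(t_i,x_l)\eta_{j_2k_2}(x_l)/(MNh_1(t_i)h_2(x_l))$. With these weights, Gaussian errors, $M=N$ and $f=0$, the risk does not tend to zero.
\end{remark}

\begin{remark}\label{r:log}\rm
If $D_{MN}=o(\chi^d)$, then \eqref{upper2} is the exact order of the maximal risk of $\hat f$, so $\xi$ cannot be lowered. For $q=\infty$ we have $\xi=m-1$. Since $d<1$, Theorem \ref{lower} then rules out a smaller integer power in \eqref{upper2} for every estimator. This refutes the bound of [B] when, for instance, $d_1=d_3<\min\{d_2,d_4\}$.
\end{remark}

\section{Proofs.}

To $u\in\{0,1,2,\dots\}^4$ we attach the level $j=(u_1+u_3,\ u_2+u_4)$ and the number
\[
V_u=2^{2\nu j_1+\beta_1u_3+\beta_2u_4}.
\]
The vector $u$ will describe about $2^{u_1}\times2^{u_2}$ wavelets of level $j$, at distances about $2^{-u_3}$ from $z_1$ and $2^{-u_4}$ from $z_2$. Let $u'$ denote the critical coordinates of $u$, let $u''$ denote the others, and put $\ell(u')=\sum_{i\ {\rm critical}}(2s_i+\kappa_i)u_i$. We use two facts.
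\begin{itemize}
\item[(F1)] For a large constant $C$ and all $y\ge0$, the number of $u'$ with $y\le\ell(u')\le y+C$ is $\asymp(1+y)^{m-1}$.
\item[(F2)] If $u''$ and $j$ are fixed, distinct $u'$ have values $\ell(u')$ at least $c$ apart.
\end{itemize}
For (F1), choose $m-1$ of the coordinates first. For (F2), note that $m\le3$, so at most one pair $(u_i,u_{i+2})$ is left undetermined. Its sum is fixed. Since $2s_i+\kappa_i=\kappa_i/(1-d)$ at critical indices, $\ell$ moves in steps of $(\kappa_i-\kappa_{i+2})/(1-d)=(1-\beta_i)/(1-d)$.

Finally, put $\rho_*=L^{-(m-1)/q}$.

\medskip\noindent
{\bf Proof of Theorem \ref{lower}.}
For the second term, take $\eta_{jk}$ supported inside a cell that contains $z_2$, with $2^{-j}\asymp\delta_2$. The two functions $\pm A2^{-js_2^*}\eta_{jk}(x)$ lie in $B$ and give the same data. Hence $R_{MN}(B)\ge cA^2\delta_2^{2s_2^*}$.

For the first term we use Assouad's method. The only point mass of $\partial_t^\nu g(\cdot,x)$ is at the origin, and its size is bounded.\footnote{Let the masses be $b_a$, at the points $y_a$, and let $U=U_{jk}(\cdot,x)$. Differentiating $Q_x^*U=\psi_{jk}$ gives $(-1)^\nu\psi_{jk}^{(\nu)}(t)=\sum_ab_aU(t+y_a)+O(2^{-j}\|U\|_\infty)$. If $y_a\ne0$, choose $t$ with $|U(t+y_a)|=\|U\|_\infty$. For large $j$, the left side and the other terms of the sum vanish by A.2(ii), so $b_a=0$. The mass at $0$ is bounded by A.2(i) and the Riemann--Lebesgue lemma.} So, if $\Psi$ is the compactly supported $\nu$-fold primitive of $\psi$, then
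\begin{equation}\label{Qpsi}
|Q_x\psi_{jk}|=2^{-\nu j}|\partial_t^\nu g*\Psi_{jk}|\le C2^{-\nu j}\big(|\Psi_{jk}|+2^{-j/2}\big).
\end{equation}

Let $\bar z_i$ be the midpoint of a cell containing $z_i$. For every $y>0$, at most $CNy^{1+\beta_1}$ of the points $t_i$ lie within $y$ of $\bar z_1$. Indeed, if there is one, this arc contains the whole cell. Its $h_1$-mass then lies between $1/N$ and $Cy^{1+\beta_1}$, and the count is at most one plus $N$ times that mass. The same holds in $x$.

Given $u$, let $\Lambda_u$ consist of the indices of level $j$ for which $2^{-j_i}k_i$ is one of the $2^{u_i}$ positions nearest to $\bar z_i$, $i=1,2$. The supports lie within $C2^{-u_{i+2}}$ of $\bar z_i$ and have bounded overlap. The count above and \eqref{Qpsi} give
\[
\sum_{k_1,i}(Q_x\psi_{j_1k_1})^2(t_i)\le CN2^{u_1-2\nu j_1-\beta_1u_3},\qquad
\sum_{k_2,l}\eta_{j_2k_2}^2(x_l)\le CM2^{u_2-\beta_2u_4}.
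\]
Give each $\om\in\Lambda_u$ the coefficient $\pm\vartheta_\om$, where $\vartheta_\om^2=c_0A^2\chi_0V_u$. By A.1, changing one sign produces a Kullback divergence
\[
K_\om\le\frac{2\vartheta_\om^2}{c_1\sigma^2N^{1-\alpha}}\sum_{i,l}(Q_{x_l}\psi_{j_1k_1})^2(t_i)\,\eta_{j_2k_2}^2(x_l).
\]
The average of $K_\om$ over $\Lambda_u$ is therefore at most $Cc_0$.

Now take the vectors $u$ with $u''=0$ and $\chi_02^{\ell(u')}\asymp\rho_*^2$, and keep one for each level that occurs. By (F1) and (F2), $\asymp L^{m-1}$ vectors remain. For each of them,
\[
\rho_j^2=c_0\chi_02^{\ell(u')}\asymp c_0\rho_*^2,\qquad
\sum_{\om\in\Lambda_u}\vartheta_\om^2=c_0A^2\chi_02^{(1-d)\ell(u')}\asymp c_0A^2\chi_0^d\rho_*^r .
\]
For small $c_0$, every choice of signs gives a member of $B$. Draw the signs uniformly at random. Use $(a-\vartheta)^2+(a+\vartheta)^2\ge2\vartheta^2$ in each coordinate, together with $\int\min\{dP,dP'\}\ge\frac12e^{-K(P,P')}$ (Tsybakov (2009), Lemma 2.6). With Jensen's inequality on each $\Lambda_u$, this gives
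\[
R_{MN}(B)\ge\tfrac12\sum_\om\vartheta_\om^2e^{-K_\om}\ge cA^2\chi_0^d\rho_*^rL^{m-1}=cA^2\chi_0^dL^{(m-1)(1-r/q)} .
\]
If $q<r$, use instead a single vector $u$, with $1$ in place of $\rho_*$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{noise}.}
By A.2(i) and Parseval's identity, $U=U_{jk}(\cdot,x)$ satisfies $\|U\|_2\le C2^{\nu j}$ and $\|U'\|_2\le C2^{(\nu+1)j}$. Hence
\begin{equation}\label{sup}
\|U\|_\infty^2\le\|U\|_2^2+2\|U\|_2\|U'\|_2\le C2^{(2\nu+1)j}.
\end{equation}
Let $S_1$ and $S_2$ be arcs of lengths $\asymp2^{-j_i}$ around $2^{-j_i}k_i$ that carry $U_{j_1k_1}$ and $\eta_{j_2k_2}$. Then
\[
W_{il}^2\le C2^{(2\nu+1)j_1+j_2}\Big(\int_{S_1}|\phi_i|\Big)^2\Big(\int_{S_2}|\varphi_l|\Big)^2 .
\]
By the Cauchy--Schwarz inequality and \eqref{card},
\[
\sum_i\Big(\int_{S_1}|\phi_i|\Big)^2\le\sum_i\int|\phi_i|h_1\int_{S_1}\frac{|\phi_i|}{h_1}\le\frac CN\int_{S_1}\frac1{h_1},
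\]
and likewise in $x$. So \eqref{arc} gives $\sum_{i,l}W_{il}^2\le Cv_\om/(MN)$.

The variable $Z_\om$ is a linear combination of the $\zeta_i^l$. By A.1, its squared coefficients sum to $\sigma^2\sum_lW_{\cdot l}^T\Sigma_lW_{\cdot l}\le C\sigma^2v_\om/n$. The lemma now follows from two standard facts (Vershynin (2011), Lemmas 5.9 and 5.5): $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$ for independent centered $X_i$, and $\EE\exp(cX^2/\|X\|_{\psi_2}^2)\le e$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{ideal}.}
Divide $f$ by $A$. Let $\Omega_u$ consist of the indices of level $j=(u_1+u_3,u_2+u_4)$ with
\[
2^{u_i}\le1+|k_i-2^{j_i}z_i|<2^{u_i+1},\qquad i=1,2 .
\]
These sets partition the indices. We have $|\Omega_u|\le C2^{u_1+u_2}$, and $v_\om\asymp V_u$ on $\Omega_u$. Let $T_u$ be the contribution of $\Omega_u$ to the sum.

Take $0<\tau<1$ and any positive $\rho\ge\rho_j$. By $\min\{a,b\}\le a^{1-\tau}b^\tau$ and H\"older's inequality,
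\[
T_u\le C(\chi V_u)^\tau\big(\rho2^{-j_1s_1^*-j_2s_2^*}\big)^{2(1-\tau)}2^{(u_1+u_2)(1-2(1-\tau)/p)_+}
=C\chi^\tau\rho^{2(1-\tau)}2^{-\sum_i\tilde e_iu_i}.
\]
Here, with $e_i=(2s_i+\kappa_i)(d_i-\tau)$,
\[
\tilde e_i=\min\{e_i,\ e_{i+2}+\beta_i\tau\}\quad(i=1,2),\qquad\tilde e_i=e_i\quad(i=3,4).
\]
At $\tau=d$, the number $e_i$ is zero for critical $i$ and positive otherwise, while $e_{i+2}+\beta_i\tau>0$. So for a small fixed $\epsilon$ and $\tau=d\pm\epsilon$, we have $\tilde e_i=\mp\epsilon(2s_i+\kappa_i)$ for critical $i$ and $\tilde e_i\ge c$ otherwise. Choosing the better sign, a familiar device from real interpolation, we obtain
\begin{equation}\label{key}
T_u\le C\chi^d\rho^r\,2^{-c|u''|}\,2^{-\epsilon|\ell(u')-\log_2(\rho^2/\chi)|}.
\end{equation}
With $\rho=1$, (F1) already gives $\sum_uT_u\le C\chi^dL^{m-1}$. This proves the lemma if $m=1$ or $q=\infty$.

In general, fix $u''$. On the levels with $\rho_j\le\rho_*$, take $\rho=\rho_*$ in \eqref{key} and use (F1). On the other levels, take $\rho=\rho_j$ and use (F2). This gives
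\[
\sum_{u'}T_u\le C\chi^d2^{-c|u''|}\Big(\rho_*^rL^{m-1}+\sum_{j:\ \rho_j>\rho_*}\rho_j^r\Big).
\]
Since $\|(\rho_j)\|_{\ell^q}\le1$, the last sum has at most $L^{m-1}$ terms, and H\"older's inequality bounds it by $L^\xi$. Also $\rho_*^rL^{m-1}\le L^\xi$. Now sum over $u''$. $\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{disc}.}
Let $0\le a\le b\le s_o$ be integers with $b\ge1$, and let $\|\cdot\|$ be any Lebesgue norm. Then
\begin{equation}\label{taylor}
\|(w-P_iw)^{(a)}\|\le C\delta_i^{b-a}\|w^{(b)}\|,\qquad i=1,2 .
\end{equation}
This is the argument of Bramble and Hilbert (1970). Near a cell $I$, subtract from $w$ a Taylor polynomial of degree $b-1$, which $P_i$ reproduces. Let $I^*$ be the union of the boundedly many cells that determine $P_iw$ on $I$. The remainder is at most $C|I|^{b-1}\int_{I^*}|w^{(b)}|$ on $I^*$. Each derivative of the remainder or of its interpolant costs a factor $C/|I|$ in the norm on $I$. H\"older's inequality and summation over $I$ give \eqref{taylor}.

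Put $\bar p=\max\{p,2\}$, $y_i=2^{j_i}\delta_i$ and $G_x=Q_x^{-1}({\rm Id}-P_1)Q_x$. A function $w$ in the span of one univariate level $j_i$ satisfies $\|w^{(b)}\|\le C2^{bj_i}\|w\|$. For such $w$ we claim that
\begin{equation}\label{level}
\|G_xw\|_2\le C\min\{y_1^{s_o-\nu},1\}\|w\|_2,\qquad
\|w-P_2w\|_{\bar p}\le C\min\{y_2^{s_o},y_2^{1/\bar p}\}\|w\|_{\bar p}.
\end{equation}
The first bound follows from A.2(i) and \eqref{taylor}, applied to $Q_xw$ with $a\in\{0,\nu\}$ and $b\in\{\nu,s_o\}$. The second follows from \eqref{taylor} if $y_2\le1$. If $y_2>1$, it follows from \eqref{card} when $\bar p=\infty$, and otherwise from
\[
\|P_2w\|_{\bar p}^{\bar p}\le C\sum_l(x_l-x_{l-1})|w(x_l)|^{\bar p}
\le C\int\big(|w|^{\bar p}+\delta_2|w|^{\bar p-1}|w'|\big)\le Cy_2\|w\|_{\bar p}^{\bar p}.
\]

Let $f_j$ be the part of $f$ on level $j=(j_1,j_2)$. Bounded overlap of the supports and A.4 give
\begin{equation}\label{fj}
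\|f_j\|_{\bar p}\le CA\rho_j2^{-j_1s_1'-j_2s_2'},\qquad
\sup_x\|f_j(\cdot,x)\|_2\le CA\rho_j2^{-j_1s_1'-j_2(s_2-1/p)} .
\end{equation}
Thus $\sum_jf_j(\cdot,x)$ converges in $L^2$, uniformly in $x$, and defines the profiles. Since
\[
f-\EE\tilde f=(f-P_2f)+\sum_l\varphi_l(x)\,G_{x_l}f(\cdot,x_l),
\]
the bounds \eqref{card}, \eqref{level} and \eqref{fj} yield
\[
\Delta(f)^{1/2}\le CA\sum_j\rho_j2^{-j_1s_1'}\Big[2^{-j_2s_2'}\min\{y_2^{s_o},y_2^{1/\bar p}\}+2^{-j_2(s_2-1/p)}\min\{y_1^{s_o-\nu},1\}\Big].
\]
Note that $s_2'-1/\bar p=s_2-1/p$. If $s_2>1/p$, use $\rho_j\le1$ and sum the geometric series on both sides of $y_i=1$. The result is $CA(\delta_1^{s_1'}+\delta_2^{s_2'})$. If $q=1$, the same bound holds because each summand is at most $\rho_j(\delta_1^{s_1'}+\delta_2^{s_2'})$. $\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{upper}.}
We use a pointwise inequality of the type in Delyon and Juditsky (1996). If $y=a+Z$, then
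\[
\big|y\,\II(|y|>\lambda)-a\big|\le3\min\{|a|,\lambda\}+3|Z|\,\II(|Z|>\lambda/2).
\]
Indeed, the left side is at most $\lambda+|Z|$, which suffices if $|Z|>\lambda/2$ or $|a|>\lambda/2$. In the remaining case it equals $|a|$.

Apply this with $y=\tilde\theta_\om$ and $a=\EE\tilde\theta_\om$. Replacing $a$ by $\theta_\om$ on both sides costs at most $4|\EE\tilde\theta_\om-\theta_\om|$. Let $\Omega(J)$ be the index set in \eqref{est}. Squaring and summing gives
\[
c\,\EE\|\hat f-f\|_2^2\le\Delta(f)+\sum_\om\min\{\theta_\om^2,\lambda_\om^2\}
+\sum_{\om\in\Omega(J)}\EE\big[Z_\om^2\II(|Z_\om|>\lambda_\om/2)\big]+\sum_{\om\notin\Omega(J)}\theta_\om^2 .
\]
The first sum is at most $CA^2\chi^dL^\xi$ by Lemma \ref{ideal}.

By Lemma \ref{noise}, each term of the second sum is at most $CA^2\chi_0v_\om n^{-c\gamma^2}$. Since $\beta_i<1$, we have $\sum_{\Omega(J)}v_\om\le C2^{(2\nu+1)J_1+J_2}\le C\chi_0^{-2}$. So the second sum is at most $CA^2\chi_0$ once $c\gamma^2\ge4$ and $n\ge A^2/\sigma^2$.

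By A.4, level $j$ has squared $L^2$-norm at most $CA^22^{-2j_1s_1'-2j_2s_2'}$. The third sum is therefore at most $CA^2(\chi_0^{2s_1'/(2\nu+1)}+\chi_0^{2s_2'})$. Both exponents are at least $d$, because $s_i'\ge1/2$ and $d\le2s_1'/(2s_1'+2\nu)$.

This proves \eqref{upper1}, and Lemma \ref{disc} gives \eqref{upper2}. $\Box$

\medskip\noindent
{\bf Proof of Remark \ref{r:weights}.}
The scaling functions of level $J_2$ reproduce constants and have bounded overlap. Hence $\sum_{j_2<J_2}\sum_{k_2}\eta_{j_2k_2}^2\ge c2^{J_2}$ everywhere. So for each $l$, some wavelet on the top $O(1)$ levels has $\eta_{j_2k_2}^2(x_l)\ge c2^{J_2}$. These wavelets are distinct, since the gaps between the $x_l$ exceed $c/M$ and $2^{-J_2}=o(1/M)$.

Fix $(j_1,k_1)$ with $k_1\ne2^{j_1}z_1$. The functions $U_{j_1k_1}(\cdot,x)$ are equicontinuous and bounded below in $L^2$, so $\sum_iU_{j_1k_1}^2(t_i,x)\ge cN$. By A.1, the coefficient attached to $l$ has variance at least $c\sigma^22^{J_2}/(Mn)\asymp A^2/M$. For the $\asymp M$ points $x_l$ bounded away from $z_2$, its squared threshold is $O(L/n)=o(1/M)$. Each of these coefficients thus contributes at least $cA^2/M$ to the risk. $\Box$

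\medskip\noindent
{\bf Proof of Remark \ref{r:log}.}
Repeat the construction in the proof of Theorem \ref{lower} with $\chi$ and $z_i$ in place of $\chi_0$ and $\bar z_i$. Then $v_\om\ge cV_u$ on $\Lambda_u$, and we obtain $f\in B$ with $|\theta_\om|\le\lambda_\om/4$ and $\|f\|_2^2\ge cA^2\chi^dL^\xi$. If $|\EE\tilde\theta_\om-\theta_\om|\le|\theta_\om|$, Lemma \ref{noise} shows that the coefficient is set to zero with probability at least $1/2$. Hence $2\EE\|\hat f-f\|_2^2+\Delta(f)\ge\|f\|_2^2$, and Lemma \ref{disc} finishes the proof. $\Box$

\end{document}
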